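\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathsf M}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp KPZ Threshold for\\ Inhomogeneous Submatrix Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known $k\times k$ template is hidden in an $n\times n$ Gaussian matrix, on unknown rows and columns that keep their original order. We find the exact low-degree threshold for detecting a typical template, one with independent $\mathcal N(0,\lambda^2)$ entries. Let $\Lambda=\lim\lambda^2k^3/(n(n-k))$. If $\Lambda>3$, a polynomial-time test succeeds. If $\Lambda<3$, no polynomial of degree $n^{c}$ strongly separates the hypotheses. This holds in the mean-shift model when $k$ is proportional to $n$, and for all $n^{2/3+\varepsilon}\le k\le(1-\varepsilon)n$ when the planting preserves the entrywise variance. Exhaustive search succeeds below the threshold whenever $k\le n/2$. The constant $3$ comes from the fractional moments of the stochastic heat equation, the exponential of the Kardar--Parisi--Zhang (KPZ) equation. The usual low-degree likelihood ratio misses it, since its norm already diverges at $\Lambda=2$. We also locate the template exactly, in polynomial time, within a constant factor of the threshold whenever $\lambda^2k\gg\log n$.
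\end{abstract}

\section{Introduction}

This paper concerns the following testing problem. A $k\times k$ template is known. We observe an $n\times n$ matrix that is either pure Gaussian noise, or contains a noisy copy of the template on $k$ unknown rows and $k$ unknown columns. The copy may be scattered, but the order of its rows and columns is preserved. We ask how strong the signal must be for an efficient algorithm to find it.

For a constant template the order plays no role, and the problem is well understood. Its statistical boundary was found in \cite{BI}. Computational barriers were derived from the planted clique conjecture in \cite{MW,BBH}, and from low-degree polynomials in \cite{DHB}. For $k\ge n^{2/3}$ there is no barrier: summing all entries is optimal, and it succeeds once the energy (the squared Frobenius norm) of the template is much larger than $n^2/k^2$.

Our starting point is the work of Oren-Loberman, Jerbi, Bendory and Huleihel \cite{OJBH}, who introduced the order-preserving model for general templates. They proved a second-moment lower bound, and showed that an exponential-time scan succeeds at energy $\omega(k\log(n/k))$. Their efficient test for scattered mean shifts is the sum, which loses its power when the entries of the template cancel. They asked for low-degree evidence of a statistical--computational gap, and raised the problem of recovery.

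We answer the first question for almost every template, with an exact constant, and we give an efficient recovery algorithm. The energy needed by low-degree tests is
\[
3\,n(n-k)/k,
\]
unless the copy betrays itself by raising the norm of the observed matrix. Above this energy a polynomial-time test succeeds. Thus a typical template has a gap, in general of polynomial size, in a range of $k$ where a constant template has none.

The threshold is a consequence of the ordering. The rank of a planted row, as a function of its position, fluctuates around a straight line like a Brownian bridge. Two placements of a typical template are correlated essentially only where their bridges meet, both for rows and for columns. The problem therefore becomes one about two coupled directed polymers. Using the theorem of Das and Tsai \cite{DT}, we show that the $p$-th moment of the limiting likelihood ratio is finite for $\Lambda<6/(p+1)$ and $1<p<2$. A second-moment calculation corresponds to $p=2$ and suggests the threshold $2$. The true threshold corresponds to $p\downarrow1$.

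Several ingredients have precedents. Inference of a single planted polymer is studied in \cite{KL,GGLD}, and random subsequences are related to polymers in \cite{JP}. Deletion of rows and columns from a random matrix appears in trace reconstruction \cite{KMMP}. Our Lemma~\ref{lem:quad} is a fractional-moment version of the interpolation bounds of \cite{KXZ,EK} for spiked matrices. It needs no product prior and no concentration, and it is accurate enough to give contiguity. Conditioning in low-degree lower bounds was developed in \cite{BEH,CGH}. Here we condition on a posterior quantity computed from a coarsened copy of the data. Coarse-to-fine dynamic programming is a known heuristic for time warping \cite{SC}. We know of no earlier computational lower bound or efficient localization guarantee for typical ordered templates.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\ip{\cdot}{\cdot}$ the entrywise inner product. A matrix is treated as a vector when a Kronecker product acts on it. Constants $c,C>0$ may change between lines. They may depend on the fixed parameters $\varepsilon$ and $\Lambda$, except in Section~\ref{sec:locproof}, where they are absolute.

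\section{Problem Formulation}

\paragraph{Placements.} For $S=\{s_1<\dots<s_k\}\subset[n]$, let $P_S\in\{0,1\}^{n\times k}$ have entries $\one\{s_u=i\}$, and let $N_S(i)=|S\cap[i]|$. The order-preserving copy of a template $M$ on $S\times T$ is $P_SMP_T^\top$.

\paragraph{Typical-template model.} The template is $M=\lambda Y$, where $0<\lambda\le1$ and $Y\in\R^{k\times k}$ has independent standard normal entries. Its direction is uniformly distributed, and it is \emph{known} to the observer. Let $Z\in\R^{n\times n}$ be independent standard Gaussian noise. Under $\mathcal H_0$ we observe $X=Z$. Under $\mathcal H_1$, the sets $S$ and $T=\{t_1<\dots<t_k\}$ are independent and uniform, $X=Z$ outside $S\times T$, and
\[
X_{s_ut_{u'}}=\lambda Y_{uu'}+\sqrt{1-\nu\lambda^2}\,Z_{s_ut_{u'}},\qquad u,u'\in[k].
\]
We consider two values of $\nu$.
\begin{itemize}
\item \textbf{Mean-shift model} ($\nu=0$). This is the non-consecutive model of \cite{OJBH} with one planted block.
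\item \textbf{Variance-preserving model} ($\nu=1$). Here $X$ by itself has the same law under both hypotheses, and $Y$ is a noisy ordered submatrix of $X$.
\end{itemize}
Set
\[
\alpha=\frac kn,\qquad v=\sqrt{k(1-\alpha)},\qquad r=\frac{\alpha k}{v},\qquad \Lambda_n=\lambda^2r^2=\frac{\lambda^2k^3}{n(n-k)}.
\]
For detection we fix $\varepsilon\in(0,1/3)$ and assume
\begin{equation}\label{eq:regime}
n^{2/3+\varepsilon}\le k\le(1-\varepsilon)n,\qquad \Lambda_n\to\Lambda\in[0,\infty).
\end{equation}
Then $r\ge n^{3\varepsilon/2}$ and $\lambda\le C/r$. Stronger signals reduce to this case, because replacing $X$ by $sX+\sqrt{1-s^2}Z'$, with fresh noise $Z'$, replaces $\lambda$ by $s\lambda$.

\paragraph{Goal.} The risk of a test is the sum of its two error probabilities, averaged over $Y$. As is customary, we use low-degree polynomials as a proxy for efficient algorithms \cite{Hop,KWB}. Define
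\[
\Err_D(Y)=\min_{\deg f\le D}\Big\{\E_0[f(X)^2]+\E_1[(1-f(X))^2\mid Y]\Big\}.
\]
The minimum is taken separately for each template, so the coefficients of $f$ may depend on $Y$ in any way. Degree-$D$ polynomials \emph{strongly separate} the hypotheses if $\Err_D\to0$ in probability. After an affine normalization of $f$, this is the usual requirement \cite{BEH} that both standard deviations be negligible compared with the difference of the means.

\section{Main Results}

\subsection{Upper bound}

Our algorithms use the statistics
\[
H(A,A')=\ip{X}{AYA'^\top},\qquad A,A'\in\R^{n\times k}.
\]
The entry $A_{iu}$ is the weight given to matching row $i$ of $X$ with row $u$ of $Y$.

\paragraph{Band test.} Fix $j\ge1$. Cut $[0,1]\times[-j,j]$ into squares of side $2^{-j}$, and let $\phi_a$ be $2^j$ times the indicator of the $a$-th square. Define
\begin{equation}\label{eq:W}
(A_a)_{iu}=\frac1{\sqrt{nv}}\,\phi_a\Big(\frac in,\frac{u-\alpha i}{v}\Big),\qquad W=\big(H(A_a,A_{a'})\big)_{a,a'}.
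\end{equation}
The dimension of $W$ does not depend on $n$. A \emph{band test} rejects $\mathcal H_0$ when $W$ lies in a fixed finite union of boxes. It runs in time $O(n^3)$.

\begin{theorem}[Detection above the threshold]\label{thm:up}
Assume \eqref{eq:regime} with $\Lambda>3$, and let $\nu\in\{0,1\}$. For every $\eta>0$, some band test has risk at most $\eta+o(1)$. Moreover, $\Err_D\to0$ in probability whenever $D\to\infty$.
\end{theorem}

Letting $\eta$ decrease slowly enough gives vanishing risk in time $n^{3+o(1)}$.

\subsection{Lower bound}

\begin{theorem}[Hardness below the threshold]\label{thm:low}
Assume \eqref{eq:regime} with $\Lambda<3$. If $\nu=0$, assume also that $\lambda^2k^2=O(n)$. Then, for $D\le n^{\varepsilon/100}$,
\[
\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \P\big(\Err_D(Y)<s\big)=0.
\]
\end{theorem}

The extra assumption for $\nu=0$ holds automatically when $k=\Theta(n)$. It cannot be dropped: if $\lambda^2k^2/n\to\infty$, the polynomial $(\|X\|_F^2-n^2)/(\lambda^2k^2)$ strongly separates. We obtain the following classification, summarized in Table~\ref{tab}.

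\begin{corollary}[Phase transition]\label{cor}
Assume \eqref{eq:regime} with $\Lambda\ne3$, and let $D\to\infty$ with $D\le n^{\varepsilon/100}$.
\begin{enumerate}
\item In the variance-preserving model, and in the mean-shift model with $k=\Theta(n)$, degree-$D$ polynomials strongly separate if and only if $\Lambda>3$.
\item In the mean-shift model with $k=o(n)$, they strongly separate if and only if $\lambda^2k^2/n\to\infty$.
\end{enumerate}
Whenever they do, a polynomial-time test has vanishing risk.
\end{corollary}

\begin{table}[h]\centering
\begin{tabular}{lc}
\toprule
Template and model & Threshold energy\\
\midrule
Constant, mean-shift (known) & order $n^2/k^2$\\
Typical, mean-shift, $k=o(n)$ & order $n$\\
Typical, mean-shift, $k=\Theta(n)$ & $3n(n-k)/k$\\
Typical, variance-preserving & $3n(n-k)/k$\\
\bottomrule
\end{tabular}
\caption{Low-degree detection thresholds for the energy $\lambda^2k^2$, with $k$ as in \eqref{eq:regime}.}\label{tab}
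\end{table}

\begin{rmk}[The gap]
By a union bound, the scan $\max_{S,T}H(P_S,P_T)/\|Y\|_F$ succeeds when $\lambda^2k^2\ge(4+\eta)\log\binom nk$. It suffices that $\Lambda>\limsup4\alpha\mathsf h(\alpha)/(1-\alpha)$, where $\mathsf h$ is the binary entropy in nats. This bound is at most $4\log2<3$ when $k\le n/2$, and it is $0$ when $k=o(n)$.
\end{rmk}

Low-degree thresholds are usually read from the norm of the low-degree likelihood ratio, $\Adv_D(Y)=\max_{\deg f\le D}\E_1[f\mid Y]/\sqrt{\E_0f^2}$. Here that criterion gives the wrong answer throughout $2\le\Lambda<3$, and this is not caused by rare templates.

\begin{proposition}\label{prop:adv}
Assume \eqref{eq:regime} with $\Lambda\ge2$. Then $\Adv_D\to\infty$ in probability whenever $D\to\infty$.
\end{proposition}

\subsection{Localization}\label{sec:loc}

\paragraph{Tubes.} Let $\eta_0$ be a small absolute constant. Put $J_l=4^l\lceil3\log n\rceil$ and $w_l=\sqrt{k/(\eta_0J_l)}$, and let $l_*$ be the last $l$ with $w_l\ge4/\eta_0$. For $0\le l\le l_*$, cut $[n]$ into $J_l$ consecutive blocks whose lengths differ by at most one, and let $j(i)$ be the block containing $i$. The class $\mathcal T_l$ consists of the \emph{tubes}
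\[
A_{iu}=\one\{|u-\alpha i-w_lz_{j(i)}|\le3w_l\},\qquad z_0=0,\quad z_j-z_{j-1}\in\{-1,0,1\}.
\]
For $l>l_*$, let $\mathcal T_l=\{P_{S'}:|S'|=k\}$.

\paragraph{Algorithm.} Maximize $H$ over $\mathcal T_0\times\mathcal T_0$ to obtain $(A_0,A_0')$. For $l=1,\dots,l_*+2+\lceil\log_2k\rceil$, set
\[
A_l\in\arg\max_{A\in\mathcal T_l}H(A,A'_{l-1}),\qquad A_l'\in\arg\max_{A'\in\mathcal T_l}H(A_{l-1},A').
\]
Output the last pair, written $(P_{\hat S},P_{\hat T})$. The first step examines $9^{J_0}=n^{O(1)}$ pairs. Every later step maximizes a linear function over lattice paths, which dynamic programming does in polynomial time.

\begin{theorem}[Efficient localization]\label{thm:loc}
There is an absolute constant $C_0$ such that the following holds in both models, for all $k\le n$, with probability $1-o(1)$. If $\lambda^2k^3\ge C_0n^2$, the pair at step $l_*+1$ places at least $99\%$ of the template rows and of the template columns correctly. If also $\lambda^2k\ge C_0\log n$, then $(\hat S,\hat T)=(S,T)$.
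\end{theorem}

The proof uses the distribution of the entries only through the Hanson--Wright inequality. It therefore also locates a random $k\times k$ submatrix of a random $n\times n$ sign matrix in polynomial time, once $k\ge Cn^{2/3}$.

\section{Proofs}

We repeatedly use the Hanson--Wright inequality \cite{RV}. For a centered Gaussian vector $g$ with covariance at most $3I$, any matrix $\Gamma$ and any $y>0$, it states that
\begin{equation}\label{eq:HW}
\P\big(|g^\top\Gamma g-\E g^\top\Gamma g|>C(\|\Gamma\|_F\sqrt y+\|\Gamma\|y)\big)\le2e^{-y}.
\end{equation}

\subsection{Gaussian shift experiments}

Let $\pi$ be a finite measure. A \emph{kernel} is a function $K(x,x')=\ip{\theta(x)}{\theta(x')}$, where $\theta$ is a bounded measurable map into a separable Hilbert space. Sums and products of kernels are kernels. With $\xi$ a standard Gaussian (white) noise on that space, put
\[
L_K=\int e^{\ip{\theta(x)}{\xi}-K(x,x)/2}\,d\pi(x),\qquad \M_p(K;\pi)=\E L_K^p.
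\]
If $\pi$ is a probability measure, $L_K$ is the likelihood ratio of $\theta(x)+\xi$, $x\sim\pi$, against $\xi$. We write $\KL(K;\pi)$ and $\TV(K;\pi)$ for the Kullback--Leibler divergence and the total variation distance between these laws. We omit $\pi$ when it is clear.

Kahane's inequality \cite{Kah} says that if $K\le K'$ pointwise, then $\M_p(K)\le\M_p(K')$ for $p>1$, and $\M_p(K)\ge\M_p(K')$ for $0<p<1$. We also use two identities, for a constant $a\ge0$ and for $p>1$ respectively:
\begin{align}
\M_p(K+a)&=e^{p(p-1)a/2}\,\M_p(K),\label{eq:const}\\
\M_p(K;\pi)&=\int\M_{p-1}\big(K;e^{K(x,\cdot)}\pi\big)\,d\pi(x).\label{eq:CM}
\end{align}
The first is a lognormal moment. The second is the Cameron--Martin formula.

\begin{lemma}[Quadratic and linear kernels]\label{lem:quad}
Let $U\ge0$ be a kernel and let $\gamma>0$. Then
\begin{align}
\M_p(\gamma U^2/2)&\le e^{p(1-p)h^2/(4\gamma)}\,\M_p(hU)&&(0<p<1,\ h\ge0),\label{eq:qa}\\
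\M_p(\gamma U^2/2)&\le e^{1/(8\gamma)}\sum_{h=0}^\infty e^{-p(p-1)h^2/(4\gamma)}\,\M_p(hU)&&(1<p<2).\label{eq:qb}
\end{align}
\end{lemma}

\begin{proof}
Since $hU\le\gamma U^2/2+h^2/(2\gamma)$, Kahane's inequality and \eqref{eq:const} give \eqref{eq:qa}, for every finite measure. For \eqref{eq:qb}, let $q=p-1$. Considering the integer $h$ nearest to $\gamma U$ shows that
\[
e^{\gamma U^2/2}\le e^{1/(8\gamma)}\sum_{h\ge0}e^{hU-h^2/(2\gamma)}.
\]
As a function of the measure, $\M_q$ is monotone, subadditive and homogeneous of degree $q$. Hence \eqref{eq:CM} gives
\[
\M_p(\gamma U^2/2)\le e^{1/(8\gamma)}\sum_{h\ge0}e^{-qh^2/(2\gamma)}\int\M_q\big(\gamma U^2/2;\,e^{hU(x,\cdot)}\pi\big)\,d\pi(x).
\]
Apply \eqref{eq:qa} to the integrand with the same $h$, and then \eqref{eq:CM} to the kernel $hU$. The integral is at most $e^{q(1-q)h^2/(4\gamma)}\M_p(hU)$. Finally, $-2q+q(1-q)=-p(p-1)$.
\end{proof}

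In the next two lemmas the Hilbert spaces are finite-dimensional and $\pi$ is a probability measure. The first lemma is a known concavity property of mutual information \cite{PP}.

\begin{lemma}[Convexity]\label{lem:convex}
The map $(t_1,t_2)\mapsto\KL(t_1K_1+t_2K_2)$ is convex on $[0,\infty)^2$.
\end{lemma}

\begin{proof}
Let $\hat\theta_i$ be the posterior mean of $\theta_i(x)$, and let $\Sigma=(\Sigma_{ij})$ be the posterior covariance of $(\theta_1(x),\theta_2(x))$, in block form. The first derivatives are $\frac12\E\|\hat\theta_i\|^2$ \cite{GSV}, and the second derivatives are $\frac12\E\|\Sigma_{ij}\|_F^2$ \cite{PP}. With $F=\operatorname{diag}(a_1I,a_2I)$, we have $\sum_{i,j}a_ia_j\|\Sigma_{ij}\|_F^2=\|\Sigma^{1/2}F\Sigma^{1/2}\|_F^2\ge0$.
\end{proof}

\begin{lemma}[From total variation to entropy]\label{lem:tv}
Suppose $\TV(K)\le1-\eta$, where $\eta>0$. Then there is a set $\mathcal E$ with $\pi(\mathcal E)\ge\eta/4$ such that, for all $0\le s<1$,
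\[
\KL\big(sK;\pi(\cdot\mid\mathcal E)\big)\le\log\frac8{\eta^2}+\frac8{\eta(1-s)}.
\]
\end{lemma}

\begin{proof}
Observe $t\theta(x)+\xi_t$ for $t\in[0,1]$, where $\xi_t$ is a Brownian motion. The value at time $t$ is sufficient for the path up to time $t$, and it is the experiment with kernel $tK$. Its likelihood ratio $L_t$ is a martingale under the null. So the event $\{\sup_tL_t\le2/\eta\}$ has null probability at least $1-\eta/2$, and planted probability at least $\eta/2$. Let $\mathcal E$ be the set of $x$ given which this event has probability at least $\eta/4$. Then $\pi(\mathcal E)\ge\eta/4$.

Now use the prior $\pi(\cdot\mid\mathcal E)$, with likelihood ratio $L_t^{\mathcal E}\le4L_t/\eta$ and posterior mean $\hat\theta_t$. Given any $x\in\mathcal E$, we have $\log L_t^{\mathcal E}\le a:=\log(8/\eta^2)$ with probability at least $\eta/4$. The gradient of $\log L_t^{\mathcal E}$ in the observation is $\hat\theta_t$. Chebyshev's inequality and the Gaussian Poincar\'e inequality therefore give
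\[
\E[\log L_t^{\mathcal E}\mid x]\le a+\big(4\,\E[\|\hat\theta_t\|^2\mid x]/\eta\big)^{1/2}.
\]
Let $g(t)=\KL(tK;\pi(\cdot\mid\mathcal E))$, so that $g'=\frac12\E\|\hat\theta_t\|^2$. Averaging over $x$ yields $g\le a+\sqrt{8g'/\eta}$. If $g(s)>a$, then $(-1/(g-a))'\ge\eta/8$ on $[s,1]$. Integrating gives $1/(g(s)-a)\ge\eta(1-s)/8$.
\end{proof}

\subsection{The Brownian experiment}

Let $B$ be a standard Brownian bridge on $[0,1]$, and let $\mu_B$ be the image of Lebesgue measure under $t\mapsto(t,B(t))$. Let $p_d$ be the density of $\E\mu_B^{\otimes d}$, that is, the joint density of $B$ at $d$ times. Write $I_d$ for the $d$-fold Wiener integral against white noise $\xi$ on $[0,1]\times\R$. The partition function of the continuum directed polymer \cite{AKQ} is
\[
\mathcal Z_h(\xi)=\sum_{d\ge0}\frac{h^{d/2}}{d!}I_d(p_d).
\]
Integrating out the space variables leaves a Dirichlet integral, which gives
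\begin{equation}\label{eq:pd}
\|p_d\|_2^2=\frac{d!\,\sqrt\pi}{2^d\,\Gamma((d+1)/2)}=\Gamma(1+d/2).
\end{equation}
So the series converges in $L^2$. By Brownian scaling, $\mathcal Z_h$ has the law of $\sqrt{2\pi}\,h\,\mathcal U(h^2,0)$, where $\mathcal U$ solves $\partial_t\mathcal U=\frac12\partial_{yy}\mathcal U+\xi\,\mathcal U$ with delta initial data. Das and Tsai \cite[Theorem 1.2(a)]{DT} proved that $t^{-1}\log\E[(\mathcal U(2t,0)e^{t/12})^p]\to p^3/12$ for every real $p>0$. Equivalently,
\begin{equation}\label{eq:DT}
\log\E\mathcal Z_h^p=\frac{p^3-p}{24}\,h^2+o(h^2),\qquad h\to\infty.
\end{equation}

We smooth $\mu_B$ by one of two self-adjoint contractions $G$ of $L^2([0,1]\times\R)$, and set $R(B,B')=\ip{G\mu_B}{G\mu_{B'}}\ge0$.
\begin{itemize}
\item $G_j$ is the projection onto the span of the functions $\phi_a$ in \eqref{eq:W}. These projections increase to the identity.
\item $G^\delta$ is convolution in space with $\delta^{-1}\one_{[-\delta/2,\delta/2]}$. Its kernel is
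\[
R^\delta(B,B')=\delta^{-2}\int_0^1(\delta-|B(t)-B'(t)|)_+\,dt.
\]
\end{itemize}
In both cases, with $\xi'$ an independent white noise,
\[
L_{hR}=\sum_d\frac{h^{d/2}}{d!}I_d(G^{\otimes d}p_d)=\E\big[\mathcal Z_h(G\xi+\sqrt{I-G^2}\,\xi')\mid\xi\big].
\]
Thus $\M_p(hR)\le\E\mathcal Z_h^p$ for $p>1$. For $G=G_j$ and $0<p<1$, martingale convergence gives $\M_p(hR)\to\E\mathcal Z_h^p$ as $j\to\infty$.

Now let $\pi$ be the law of two independent bridges $(B_1,B_2)$, and let $R_i$ be the kernel $R$ applied to the $i$-th bridge.

\begin{lemma}[The threshold is $3$]\label{lem:three}
\begin{enumerate}
\item[(a)] For $0<\Lambda<3$ there are $p>1$ and $C$, independent of $j$ and $\delta$, such that
$\M_p(\Lambda R_1R_2)\le\M_p\big(\tfrac\Lambda2(R_1^2+R_2^2)\big)\le C$.
\item[(b)] For $\Lambda>3$ and $G=G_j$, we have $\TV(\Lambda R_1R_2)\to1$ as $j\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
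(a) The first inequality is Kahane's. By independence, the middle term equals $\M_p(\Lambda R^2/2)^2$. By \eqref{eq:qb} and \eqref{eq:DT},
\[
\M_p(\Lambda R^2/2)\le C\sum_{h\ge0}\exp\Big\{p(p-1)\Big(\frac{p+1}{24}-\frac1{4\Lambda}\Big)h^2+o(h^2)\Big\}.
\]
The sum does not involve $G$, and it converges if we choose $p\in(1,2)$ with $\Lambda<6/(p+1)$.

(b) The product $R_1R_2$ is not a square, so \eqref{eq:qa} does not apply directly. We reach it by convexity. Choose $\Lambda_1\in(3,\Lambda)$, and then $\Lambda_2<3$ with $\gamma:=\Lambda_1\Lambda_2/(\Lambda_1+\Lambda_2)>3/2$. Put
\[
K_1=\Lambda_1R_1R_2,\qquad K_2=\tfrac{\Lambda_2}2(R_1^2+R_2^2),\qquad K_3=\tfrac\gamma2(R_1+R_2)^2.
\]
Then $K_3=(\gamma/\Lambda_1)K_1+(\gamma/\Lambda_2)K_2$, and the two weights sum to one. Choose $q\in(0,1)$ with $\gamma>3/(1+q)$. By \eqref{eq:qa} with $U=R_1+R_2$, and by \eqref{eq:DT},
\[
\limsup_{j\to\infty}\M_q(K_3)\le\exp\Big\{q(1-q)\Big(\frac1{4\gamma}-\frac{1+q}{12}\Big)h^2+o(h^2)\Big\}.
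\]
Letting $h\to\infty$ shows that $\M_q(K_3)\to0$.

Suppose that $\TV(\Lambda R_1R_2)\le1-\eta$ for infinitely many $j$. For these $j$, Lemma~\ref{lem:tv} gives priors $\pi_j\le4\pi/\eta$ with $\KL(K_1;\pi_j)$ bounded. R\'enyi divergences increase with their order. So, with $p$ given by part (a) for $\Lambda_2$,
\[
\KL(K_2;\pi_j)\le\frac{\log[(4/\eta)^p\M_p(K_2)]}{p-1}=O(1),\qquad
\KL(K_3;\pi_j)\ge\frac{\log[(4/\eta)^q\M_q(K_3)]}{q-1}\to\infty.
\]
This contradicts Lemma~\ref{lem:convex}.
\end{proof}

\begin{lemma}[Coupling]\label{lem:kmt}
Under \eqref{eq:regime}, a uniform $k$-subset $S$ can be coupled with a standard bridge $B$ so that, with probability $1-o(1)$,
\begin{equation}\label{eq:reg}
|N_S(i)-\alpha i-vB(t)|\le vn^{-1/7}\quad\text{whenever }|t-i/n|\le n^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ be the set of ranks of the first $k$ among $n$ independent uniform points of $[0,1]$. Let $F$ and $F'$ be the empirical distribution functions of the first $k$ and the last $n-k$ points. At the $i$-th smallest point $y_i$,
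\[
N_S(i)-\alpha i=(1-\alpha)k\,(F(y_i)-y_i)-\alpha(n-k)(F'(y_i)-y_i).
\]
By \cite{KMT}, $k(F(t)-t)$ and $(n-k)(F'(t)-t)$ are, with high probability, uniformly within $C\log n$ of $\sqrt k$ and $\sqrt{n-k}$ times two independent bridges. Since $(1-\alpha)^2k+\alpha^2(n-k)=v^2$, the right side is $vB(y_i)+O(\log n)$ for a standard bridge $B$. With high probability, $\max_i|y_i-i/n|\le n^{-1/3}$, and $B$ oscillates by $O(n^{-1/6}\sqrt{\log n})$ on intervals of length $2n^{-1/3}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:up} and Proposition~\ref{prop:adv}}

\paragraph{Convergence of the band statistics.} Fix $j$. Let $\mathbb Q_j$ be the standard Gaussian law in the dimension of $W$. Let $\P_j$ be its random shift by $\sqrt\Lambda\,G_j\mu_{B_1}\otimes G_j\mu_{B_2}$. This is the experiment with kernel $\Lambda R_1R_2$. We claim that, for every $g$ that is bounded and measurable, or a polynomial,
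\begin{equation}\label{eq:conv}
\E_0[g(W)\mid Y]\to\E_{\mathbb Q_j}g,\qquad\E_1[g(W)\mid Y]\to\E_{\P_j}g\qquad\text{in probability.}
\end{equation}

The matrices $A_a$ have disjoint supports, and $\|A_a\|_F\to1$. Each row has $O(v)$ nonzero entries and each column has $O(v/\alpha)$, so $\|A_a\|^2=O(v/k)\to0$. Given $(Y,S,T)$, the vector $W$ is Gaussian. Its covariance lies between $1-\lambda^2$ and $1$ times the Gram matrix of the matrices $A_aYA_{a'}^\top$. By \eqref{eq:HW}, this Gram matrix tends to $I$ in every $L^q$. Under $\mathcal H_1$ the conditional mean is
\[
\lambda\ip{P_SYP_T^\top}{A_aYA_{a'}^\top}=\lambda\ip{P_S}{A_a}\ip{P_T}{A_{a'}}+O(\lambda),
\]
again in every $L^q$ by \eqref{eq:HW}. Since $k^2/(nv)=r$,
\[
\frac{\ip{P_S}{A_a}}{\sqrt r}=\frac1k\sum_{i\in S}\phi_a\Big(\frac in,\frac{N_S(i)-\alpha i}{v}\Big).
\]
These quantities are bounded. By Lemma~\ref{lem:kmt} they converge jointly in law to $\int\phi_a\,d\mu_B$, because $\mu_B$ almost surely gives no mass to the edges of the squares. The sets $S,T$ are independent of $Y$, and a Gaussian average of $g$ is continuous in the mean and in the covariance near $I$. This proves \eqref{eq:conv}.

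\paragraph{Theorem~\ref{thm:up}.} By Lemma~\ref{lem:three}(b), there are $j$ and a Borel set $\mathcal R$ with $\mathbb Q_j(\mathcal R)+\P_j(\mathcal R^c)<\eta$. We may take $\mathcal R$ to be a finite union of boxes, and then \eqref{eq:conv} bounds the risk. The measure $\P_j+\mathbb Q_j$ has Gaussian tails, so polynomials are dense in its $L^2$ space. Approximating $\one_{\mathcal R}$ gives a polynomial $g$ with $\E_{\mathbb Q_j}g^2+\E_{\P_j}(1-g)^2<\eta$. As $g(W)$ has bounded degree in $X$, \eqref{eq:conv} shows that $\Err_D<\eta$ with probability $1-o(1)$. \qed

\paragraph{Proposition~\ref{prop:adv}.} The supremum of $(\E_{\P_j}g)^2/\E_{\mathbb Q_j}g^2$ over polynomials $g$ is
\[
\M_2(\Lambda R_1R_2)=\sum_{d\ge0}\frac{\Lambda^d}{d!}\|G_j^{\otimes d}p_d\|_2^4.
\]
By \eqref{eq:pd}, this increases to $\sum_d\Lambda^d\,\Gamma(1+d/2)^2/d!$ as $j\to\infty$. The terms of that series are asymptotic to $\sqrt{\pi d/2}\,(\Lambda/2)^d$, so it diverges for $\Lambda\ge2$. Now apply \eqref{eq:conv}. \qed

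\subsection{Proof of Theorem~\ref{thm:low}}

We split $X$ into local averages and a remainder. Lemma~\ref{lem:three}(a) controls all functions of the averages. We then show that the remainder adds a bounded amount at low degree.

Let $\kappa=\varepsilon/10<1/30$, and set
\[
w=\lfloor n^{-\kappa}v\rfloor,\qquad\delta=w/v,\qquad b=\lceil k/w\rceil\asymp n^\kappa\sqrt k,\qquad m=n^{\kappa/5}.
\]
Note that $r\ge n^{15\kappa}$ and $D\log n=o(m)$. The latent variable $x$ consists of $S$, $T$ and their bridges from Lemma~\ref{lem:kmt}. Let $\pi$ be its law. Let $\pi_0$ be $\pi$ conditioned on \eqref{eq:reg} for both sets, so that $\pi_0\le2\pi$ for large $n$. Below, $x$ and $x'$ always satisfy \eqref{eq:reg}, and primed objects belong to $x'$.

\paragraph{Step 1: coarsening.} Cut $[n]$ into $b$ intervals of nearly equal length, called bins. Their lengths are $(1+O(n^{-1/3}))w/\alpha$. Cut $[k]$ into intervals of length $\asymp n^{-3\kappa}w$, called cells. Let $\Pi$ and $\widetilde\Pi$ be the orthogonal projections that average over bins and over cells.

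For a bin $I=(i_0,i_1]$, let $U_I=\{u:s_u\in I\}$. By \eqref{eq:reg}, for every $t\in[i_0/n,i_1/n]$, the interval $U_I$ has endpoints $\alpha i_0+vB(t)$ and $\alpha i_0+w+vB(t)$, up to errors $O(vn^{-1/7})$. Define
\[
\tau(a)=\frac{(w-|a|)_+}{w^2},\qquad\Delta_i=N_S(i)-N_{S'}(i),\qquad\sigma=\alpha^2\sum_{i=1}^n\tau(\Delta_{i-1}).
\]
Up to an error $O(vn^{-1/7})$, the number $|U_I\cap U'_I|$ equals $w^2\tau(vB(t)-vB'(t))$. Up to the same error it equals $w^2\tau(\Delta_{i-1})$, for every $i\in I$. Now $\ip{\Pi P_S}{\Pi P_{S'}}=\sum_I|U_I\cap U_I'|/|I|$, and the errors in this sum add up to $O(r\delta^{-2}n^{-1/7})=O(rn^{-2\kappa})$. Hence
\begin{equation}\label{eq:coarse}
\ip{\Pi P_S}{\Pi P_{S'}}=rR^\delta(B,B')+O(rn^{-2\kappa})=\sigma+O(rn^{-2\kappa}).
\end{equation}
In particular, $\|\Pi P_S\|_F^2\le Crn^\kappa$. Also $\|\Pi P_S\|^2=\max_I|U_I|/|I|\le C\alpha$. Each $U_I$ cuts at most two cells, so
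\[
\|\Pi P_S-\Pi P_S\widetilde\Pi\|_F^2=\sum_I\frac{\|\one_{U_I}-\widetilde\Pi\one_{U_I}\|^2}{|I|}\le C\alpha bn^{-3\kappa}\le Crn^{-2\kappa}.
\]
Put
\[
\Theta=\lambda P_S\otimes P_T,\quad\Theta_c=(\Pi\otimes\Pi)\Theta,\quad\Theta_f=\Theta-\Theta_c,\quad\bar\Theta=\Theta_c(\widetilde\Pi\otimes\widetilde\Pi).
\]
The preceding bounds and $\lambda\le C/r$ give
\begin{equation}\label{eq:norms}
\|\Theta_c\|_F\le Cn^\kappa,\qquad\|\Theta_c\|\le Ck^{-1/2},\qquad\|\Theta_c-\bar\Theta\|_F\le Cn^{-\kappa/2}.
\end{equation}
Write $X_c=(\Pi\otimes\Pi)X$, $X_f=X-X_c$ and $Y_c=(\widetilde\Pi\otimes\widetilde\Pi)Y$.

Define an auxiliary law $\widetilde\P$ as follows. Draw $x\sim\pi_0$ and $Y$ independently. Given these, draw $X_f$ as under $\mathcal H_1$. Independently set $X_c=\bar\Theta Y+Z_c$, where $Z_c$ is standard Gaussian on the range of $\Pi\otimes\Pi$.

Given $x$, the pair $(X,Y)$ is a centered Gaussian vector under both $\widetilde\P$ and $\mathcal H_1$, with covariance within $O(\lambda)$ of the identity in operator norm. The covariances differ by $\Theta_c-\bar\Theta$ in the $(X_c,Y)$ block. In the $(X_c,X_c)$ and $(X_c,X_f)$ blocks they differ by $O(\lambda n^\kappa)$ in Frobenius norm, and the remaining blocks agree. The total difference is $o(1)$ in Frobenius norm, so the $\chi^2$-divergence is $o(1)$, uniformly in $x$. By Cauchy--Schwarz, for large $n$ and every $g$,
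\begin{equation}\label{eq:transfer}
\widetilde\E|g(X,Y)|\le2\big(\E_1g(X,Y)^2\big)^{1/2}.
\end{equation}

\paragraph{Step 2: the coarse likelihood ratio.} Let $K_Y(x,x')=\ip{\bar\Theta Y}{\bar\Theta'Y}$. By \eqref{eq:coarse}, \eqref{eq:norms} and $R^\delta\le1/\delta$, its mean over $Y$ is
\[
\ip{\Theta_c}{\Theta_c'}-\ip{\Theta_c-\bar\Theta}{\Theta_c'-\bar\Theta'}=\Lambda_nR_1^\delta R_2^\delta+o(1).
\]
By \eqref{eq:HW} and \eqref{eq:norms}, a deviation of $1/2$ from the mean has probability at most $2\exp(-ckn^{-2\kappa})$. The matrix $\bar\Theta$ depends only on the values of $N_S,N_T$ at the ends of the bins. So there are at most $(k+1)^{4b}=\exp(o(kn^{-2\kappa}))$ pairs $(\bar\Theta,\bar\Theta')$. With probability $1-o(1)$ over $Y$, therefore,
\[
K_Y\le\Lambda_nR_1^\delta R_2^\delta+1\quad\text{for all }x,x'.
\]
Fix $\eta>0$ with $(1+\eta)^2(\Lambda+\eta)<3$. On this event, Kahane's inequality, \eqref{eq:const} and Lemma~\ref{lem:three}(a) give a fixed $p>1$ with
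\begin{equation}\label{eq:Lp}
\M_p\big((1+s)^2K_Y;\pi_0\big)\le C,\qquad s\in\{0,\eta\}.
\end{equation}

Let $\ell_x(X_c)=\exp(\ip{\bar\Theta Y}{X_c}-\|\bar\Theta Y\|^2/2)$ and $L=\int\ell_x\,d\pi_0$. Both depend on $Y$ only through $Y_c$. Define
\[
V_s=\int e^{sK_Y(x,x')}\,\ell_{x'}(X_c)\,d\pi_0(x')=L(X_c+s\bar\Theta Y).
\]
Under $\widetilde\P$, the argument of $L$ is $(1+s)\bar\Theta Y+Z_c$. By \eqref{eq:Lp}, its density with respect to the null is bounded in $L^p$. The set $\{L>a\}$ has null probability at most $1/a$. H\"older's inequality gives $\widetilde\P(V_s>a)\le Ca^{-(1-1/p)}+o(1)$. Thus $V_0$ and $V_\eta$ are tight under $\widetilde\P$.

\paragraph{Step 3: the coarse overlap approximates the full overlap.}

\begin{lemma}\label{lem:local}
For independent uniform $k$-subsets $S,S'$, with probability at least $1-Cn^2e^{-m}$,
\begin{equation}\label{eq:typ}
|S\cap S'|\le2\alpha k,\qquad\sigma\le Cmr,\qquad|\ip{P_S}{P_{S'}}-\sigma|\le Cm\sqrt\delta\,r.
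\end{equation}
\end{lemma}

\begin{proof}
We have $\ip{P_S}{P_{S'}}=\sum_i\one\{i\in S\cap S',\ \Delta_{i-1}=0\}$. Let each index belong to each set independently with probability $\alpha$. The event $|S|=|S'|=k$ then has probability at least $(n+1)^{-2}$. So it suffices to bound the failure probability by $Ce^{-m}$ in this independent model. The first claim is a Chernoff bound, as $\alpha k\ge n^{1/3}$.

The walk $\Delta$ moves by $+1$ and by $-1$ with probability $\beta=\alpha(1-\alpha)=v^2/n$ each. Hence $\sup_a\P(\Delta_i=a)\le C(\beta i)^{-1/2}$. From any starting point, the expected number of visits to a set $J\subset\mathbb Z$ in $n$ steps is therefore at most $C|J|n/v$. By Markov's inequality and the strong Markov property, there are at most $Cm|J|n/v$ visits, except with probability $e^{-m}$. We use this for $J=\{0\}$ and for $J=[-w,w]$. Since $\tau\le1/w$ and $\alpha^2n/v=r$, the second claim follows.

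For the third claim we use a discrete Tanaka formula. Let
\[
\psi(a)=\frac12\sum_{a'\in\mathbb Z}\tau(a')\,(|a|-|a-a'|).
\]
As $\tau$ is a symmetric probability mass function, $\psi$ is $1$-Lipschitz, is bounded by $w$, and vanishes for $|a|\ge w$. Its second difference is $\one\{a=0\}-\tau(a)$. Consequently the variables
\[
\one\{i\in S\cap S',\ \Delta_{i-1}=0\}-\alpha^2\tau(\Delta_{i-1})-\frac{\alpha^2}\beta\big(\psi(\Delta_i)-\psi(\Delta_{i-1})\big)
\]
are bounded martingale differences. Their conditional variances are at most
\[
C\alpha^2\one\{\Delta_{i-1}=0\}+C\alpha^3\one\{|\Delta_{i-1}|\le w\}.
\]
On the two occupation events, these sum to at most $Cmr(1+\alpha w)\le Cm\delta r^2$, because $\alpha w\le\delta r$ and $\delta r\ge1$. By Freedman's inequality \cite{Fre}, the martingale is at most $Cm\sqrt\delta\,r$ in absolute value, except with probability $Ce^{-m}$. The terms involving $\psi$ telescope to $O(\alpha w)=O(\delta r)$.
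\end{proof}

Call $(x,x')$ \emph{typical} if \eqref{eq:typ} holds for both rows and columns. Let
\[
\Gamma_0=\Theta^\top\Theta'=\lambda^2(P_S^\top P_{S'})\otimes(P_T^\top P_{T'}),\qquad\Gamma=\Theta_f^\top\Theta_f'=\Gamma_0-\Theta_c^\top\Theta_c'.
\]
Both have operator norm at most $\lambda^2$. For typical pairs, \eqref{eq:coarse} and \eqref{eq:typ} give
\begin{equation}\label{eq:trace}
\tr\Gamma_0=O(m^2),\qquad\tr\Gamma=O(m^2\sqrt\delta)=o(1).
\end{equation}

\paragraph{Step 4: the fine likelihood ratio.} Let $g_x$ be the likelihood ratio of $X_f$ given $(x,Y)$, and let $g_x^{(d)}$ be its Hermite component of degree $d$ in $X_f$. Define
\[
q_d(x,x')=\E_0\big[g_x^{(d)}g_{x'}^{(d)}\mid Y_c\big],\qquad q=\sum_{d\le D}q_d.
\]

\begin{lemma}\label{lem:fine}
For every pair, $|q|\le n^{CD}$ when $\|Y_c\|_F\le n$. For every typical pair, $\|q\|_{L^m}\le C$, where the norm is over $Y_c$.
\end{lemma}

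\begin{proof}
Let $\zeta=Y+\mathrm i\nu\xi$ and $\zeta'=Y+\mathrm i\nu\xi'$, where $\xi,\xi'$ are independent copies of $Y$. For $a$ in the fine subspace,
\[
\E_1\big[e^{a^\top X_f-\|a\|^2/2}\mid x,Y\big]=\E_\xi\,e^{a^\top\Theta_f\zeta}.
\]
The left side generates the Hermite coefficients of $g_x$. Hence
\[
q_d=\frac1{d!}\,\E\big[(\zeta^\top\Gamma\zeta')^d\mid Y_c\big].
\]
If $\|Y_c\|_F\le n$, then $|q_d|\le\E[\|\zeta\|^{2d}\mid Y_c]\le(Cn^2)^d$. This proves the first claim.

Set $(\Psi,s)=(\Gamma,1)$ if $\nu=1$, and $(\Psi,s)=(\Gamma+\Gamma^\top,1/2)$ if $\nu=0$. For a deterministic vector $y$ and small $|z|$, Gaussian integration gives
\[
\E\,e^{z(\zeta+y)^\top\Gamma(\zeta'+y)}=c(z)\,e^{y^\top E(z)y},\qquad c(z)=\det(I-z\Psi)^{-s},\quad E(z)=sz\Psi(I-z\Psi)^{-1}.
\]
For $\nu=1$ we use here that $(\zeta,\zeta')$ has the same moments as $(\bar\omega,\omega)$, with $\omega$ a standard complex Gaussian vector.

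Write $:\,\cdot\,:$ for Wick ordering \cite{Jan}. If $F$ is a polynomial and $\hat F(y)=\E F(Y+y)$, then $\E[F(Y)\mid Y_c]={:}\hat F(Y_c){:}$. It follows that $q_d$ is the coefficient of $z^d$ in
\[
\Phi(z)=c(z)\sum_{l\ge0}\frac1{l!}\,{:}\big(Y_c^\top E(z)Y_c\big)^l{:}\,.
\]
We bound $\Phi$ on $|z|\le2$ for a typical pair.

First, $\log c(z)=s\sum_{l\ge1}z^l\tr(\Psi^l)/l$, and the term $l=1$ is $o(1)$ by \eqref{eq:trace}. If $\nu=0$, then $\|\Psi\|_F\le4\lambda^2\alpha k+o(1)=O(1)$ by the extra assumption, so the other terms sum to $O(1)$. If $\nu=1$, we use the ordering. The matrix $P_S^\top P_{S'}$ represents an increasing partial injection, whose only cycles are fixed points. Thus $\tr\Gamma_0^l=\lambda^{2(l-1)}\tr\Gamma_0$. By \eqref{eq:norms}, the nuclear norm of $\Gamma_0-\Gamma$ is at most $Cn^{2\kappa}$. Therefore $|\tr\Gamma^l|\le Cl\lambda^{2(l-1)}n^{2\kappa}$, and the terms with $l\ge2$ sum to $o(1)$. In both cases $|c(z)|\le C$.

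Second, $P_S^\top P_{S'}$ has $|S\cap S'|$ nonzero columns, each a coordinate vector. Hence $\|\widetilde\Pi P_S^\top P_{S'}\|_F^2\le C\alpha k\,n^{3\kappa}/w\le Crn^{4\kappa}$. The same holds for the transpose, and for $T,T'$. So
\[
e:=\sup_{|z|\le2}\|(\widetilde\Pi\otimes\widetilde\Pi)E(z)\|_F\le C\big(\lambda^2rn^{4\kappa}+n^\kappa k^{-1/2}\big)\le Cn^{-\kappa}.
\]
The $l$-th Wick power in $\Phi$ has degree $2l$ and $L^2$ norm at most $\sqrt{(2l)!}\,e^l$. By hypercontractivity \cite{Jan}, its $L^m$ norm is at most $m^l$ times this. As $\sqrt{(2l)!}\le2^ll!$ and $me\to0$, we obtain $\|\Phi(z)\|_{L^m}\le C\sum_l(2me)^l\le C$. Cauchy's estimate gives $\|q_d\|_{L^m}\le C2^{-d}$.
\end{proof}

By Lemmas~\ref{lem:local} and~\ref{lem:fine} and Markov's inequality, there is a constant $C_1$ such that, for independent $x,x'\sim\pi_0$ and $Y_c$,
\begin{equation}\label{eq:bad}
\P(|q|>C_1)\le Cn^2e^{-m}.
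\end{equation}

\paragraph{Step 5: conditioning.} Define a function of $(x,X_c,Y_c)$ by
\[
\Xi=\int|q(x,x')|\,\ell_{x'}(X_c)\,d\pi_0(x').
\]
The event $\|Y_c\|_F\le n$ has probability $1-o(1)$. On this event,
\[
\Xi\le C_1V_0+n^{CD}\Big(e^{-\eta m/2}V_\eta+\int\one\{|q|>C_1,\ K_Y\le m/2\}\,\ell_{x'}\,d\pi_0(x')\Big).
\]
Since $\widetilde\E[\ell_{x'}\mid x,Y]=e^{K_Y(x,x')}$, the last integral has mean at most $Cn^2e^{-m/2}$, by \eqref{eq:bad}. Step 2 and $D\log n=o(m)$ now show that $\Xi$ is tight under $\widetilde\P$.

Fix $a>0$ and let $\chi_x=\one\{\Xi\le a\}$. Let $f(X,Y)$ have degree at most $D$ in $X$. The factors $\chi_x$ and $\ell_x$ do not involve $X_f$, so
\[
\widetilde\E[f\chi_x]=\E_0[fF],\qquad F=\int\chi_x\,\ell_x\sum_{d\le D}g_x^{(d)}\,d\pi_0(x).
\]
They do not involve $Y-Y_c$ either. Integrating out $X_f$ and $Y-Y_c$ gives
\[
\E_0F^2=\E_0\iint\chi_x\chi_{x'}\,\ell_x\ell_{x'}\,q(x,x')\,d\pi_0\,d\pi_0\le\widetilde\E[\chi_x\Xi]\le a.
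\]
Finally, let $\mathcal Y=\{Y:\Err_D(Y)<s\}$. Take $f$ to be the minimizing polynomial for $Y\in\mathcal Y$, and zero otherwise. Then $\E_0f^2\le s$ and $\E_1(\one_{\mathcal Y}-f)^2\le s$. By Cauchy--Schwarz and \eqref{eq:transfer},
\[
\P(\mathcal Y)\le\widetilde\P(\Xi>a)+\widetilde\E[f\chi_x]+\widetilde\E|\one_{\mathcal Y}-f|\le\widetilde\P(\Xi>a)+\sqrt{as}+2\sqrt s.
\]
Let $n\to\infty$, then $s\to0$, and then $a\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:loc}}\label{sec:locproof}

The hypothesis and $\lambda\le1$ imply $k\ge n^{2/3}$, so $l_*\ge0$ for large $n$. At a level $l\le l_*$, write $J=J_l$ and $w=w_l$. Then $k/J=\eta_0w^2\ge4w$.

\paragraph{A good tube exists.} Let $e(i)=N_S(i)-\alpha i$. For the $j$-th block $(i_{j-1},i_j]$, put
\[
g_j=\frac{e(i_j)}w,\qquad\omega_j=\max_{i_{j-1}<i\le i_j}\frac{|e(i)-e(i_{j-1})|}w.
\]
If indices are included in $S$ independently with probability $\alpha$, the $\omega_j$ are independent. The increment of $e$ over a block has variance at most $2\eta_0w^2$, and $\sqrt{\eta_0}\,w\ge1$. So Doob's inequality gives $\E e^{\omega_j/\sqrt{\eta_0}}\le C$. Hence $\sum_j\omega_j\le C\sqrt{\eta_0}\,J$, except with probability $e^{-J}\le n^{-3}$. Conditioning on $|S|=k$ costs a factor $n+1$, so this holds at all levels with probability $1-o(1)$.

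Choose $z_j\in z_{j-1}+\{-1,0,1\}$ closest to $g_j$, and let $d_j=(|z_j-g_j|-\frac12)_+$. Then $d_0=0$ and $d_j\le(d_{j-1}+\omega_j-1)_+$. Thus $\one\{d_j>0\}\le d_{j-1}-d_j+\omega_j$. Summing, at most $2\sum_j\omega_j$ blocks have $d_j>0$ or $\omega_j>1$. In every other block, the tube contains all the pairs $(s_u,u)$. Block $j$ holds at most $2k/J+w\omega_j$ elements of $S$, so the tube misses at most $5(k/J)\sum_j\omega_j$ of them. For small $\eta_0$ we conclude that
\begin{equation}\label{eq:tube}
\max_{A\in\mathcal T_l}\ip A{P_S}\ge0.9k\quad\text{for every }l,
\end{equation}
and likewise for $T$. From now on $\eta_0$ is fixed.

\paragraph{The noise has the same size at all levels.} Given $(S,T)$, the statistic $H(A,A')$ is a Gaussian quadratic form with mean $\lambda\ip A{P_S}\ip{A'}{P_T}$. By \eqref{eq:HW}, with probability at least $1-2e^{-y}$ it deviates from this mean by at most
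\begin{equation}\label{eq:dev}
C\big(\|A\|_F\|A'\|_F\sqrt y+\|A\|\|A'\|\,y\big).
\end{equation}
A tube has row sums at most $7w$. Each block has length at least $2w/\alpha$, so the center of the tube advances by at least $\alpha(i'-i)/2-w$ between indices $i<i'$. Its column sums are therefore at most $15w/\alpha$. Hence $\|A\|_F^2\le7nw$ and $\|A\|^2\le Cw^2/\alpha$.

For tubes from equal or adjacent levels, a union bound needs $y=CJ\le Ck/w^2$. Then \eqref{eq:dev} is at most $Cn\sqrt k$. For a pair from levels $l_*$ and $l_*+1$, we have $w_{l_*}\le C$, $\|P_{S'}\|_F^2=k$ and $\|P_{S'}\|=1$, and we take $y=Ck\log(en/k)$. Then \eqref{eq:dev} is again at most $Cn\sqrt k$. Since $\lambda k^2\ge\sqrt{C_0}\,n\sqrt k$, for large $C_0$ we have, with probability $1-o(1)$ and for all these pairs at once,
\[
\Big|\frac{H(A,A')}{\lambda k^2}-\frac{\ip A{P_S}}k\cdot\frac{\ip{A'}{P_T}}k\Big|\le0.001.
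\]
Call the two fractions in the product the overlaps. They lie in $[0,1]$. By \eqref{eq:tube}, the initial pair has overlap product at least $0.81-0.002$, so both overlaps exceed $0.8$. If both exceed $0.8$ at one level, then the next maximizers have overlaps within $0.002/0.8$ of the best in their class. By induction the overlaps exceed $0.8$ through level $l_*$, and exceed $0.99$ at level $l_*+1$.

\paragraph{Exact recovery.} Suppose that $S'$ misplaces $d$ template rows and $T'$ misplaces $d'\le k/2$ template columns, where $d\ge\max(1,d'/2)$. For given $(d,d')$ there are at most $n^{6d}$ such pairs. Apply \eqref{eq:dev} with $A=P_{S'}-P_S$, $A'=P_{T'}$ and $y=9d\log n$. With probability $1-o(1)$, all such pairs satisfy
\[
H(P_{S'},P_{T'})-H(P_S,P_{T'})\le d\Big(-\frac{\lambda k}2+C\sqrt{k\log n}+C\log n\Big)<0,
\]
where we used $\lambda^2k\ge C_0\log n$ and $\lambda\le1$. So no such $S'$ is a maximizer against $T'$. The same holds with rows and columns exchanged. Each further step thus at least halves the larger of the two error counts, and both reach zero. \qed

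\section{Conclusion and Future Directions}

For a typical ordered template, low-degree detection has a sharp threshold at $\lambda^2k^3=3n(n-k)$, and a polynomial-time test attains it. The only exception in the range \eqref{eq:regime} is the sparse mean-shift model, where the norm of the data gives the signal away earlier. The constant is set by the moments of a directed polymer near order one, and the second moment does not determine it.

Our hardness result concerns low-degree polynomials. It does not rule out all polynomial-time tests, and a reduction from a standard conjecture would be valuable. The constant $C_0$ in Theorem~\ref{thm:loc} is not sharp. We expect efficient localization for every $\Lambda>3$ when $k=o(n)$, but we have not proved it. It is also open whether $3$ is the information-theoretic threshold when $k/n$ is close to one, and how the threshold changes for many planted blocks.

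\end{document}
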